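\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\C}{\mathcal C}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Nat}{Nat}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Equivariant Deep Learning beyond Groups:\\ Universality and Uncomputability under Non-Invertible Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cropping, duplication, pooling and sheaf restriction are transformations of data that cannot be inverted. Categorical deep learning asks for networks that commute with them exactly, but its universal approximation theorem (UAT) assumes an averaging operator, which is generally absent outside the group case. We determine what happens without this assumption. (i) For every small category and every output representation, networks built from affine, max-pooling and product layers are universal, provided the input is transported by copying coordinates, by orthogonal projections, or by a direct sum of the two. (ii) Both nonlinearities are needed. In particular, ordinary weight-sharing networks fail at every depth and with every continuous activation. (iii) For general linear inputs no architecture is universal. A monoid with six elements has rational representations between which nonzero continuous equivariant maps exist, yet none of them is computable. For this monoid, whether the UAT holds for given representations is undecidable. We also classify the simplicial complexes on which the UAT holds for all sheaves, and the finite commutative monoids for which it holds for all representations.
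\end{abstract}

\section{Introduction}

{\bf Motivation.}
An equivariant architecture should respect its symmetries exactly, and it should approximate every continuous map that respects them. For a finite group one argument achieves both goals: approximate the target by an ordinary network, then average over the group. Maruyama~\cite{M26} uses this argument to prove universality of order-equivariant neural networks (OENNs) on posets and sheaves. He places the result in a larger program, that of category-equivariant neural networks (CENNs), which is meant to cover non-invertible transformations as well. Averaging uses inverses. The basic question for this program is therefore whether exact equivariance and universality remain compatible when there is nothing to average over.

{\bf Background and context.}
UATs for finite and compact groups are well developed~\cite{Maron,KP,Rav,Yar}. The UAT for CENNs~\cite{M25} assumes \emph{equivariant compilation}, a linear retraction that replaces the group average. For a finite category this says exactly that the output representation is injective. A finite poset satisfies it for all outputs only if no two elements are comparable (Proposition~\ref{prop:EC}). The sheaf UAT of~\cite{M26} avoids the issue, because it imposes equivariance under a finite automorphism group and not under the restriction maps.

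{\bf Contributions.}
Our answer has three parts.
\begin{itemize}
\item[(1)] We prove a UAT with no hypothesis on the category or the output (Theorem~\ref{thm:uat}). The input may be transported by permutation, cropping, duplication and zero-padding, or by rotation, restriction and weighted mean pooling, or by a direct sum of these two types. Every layer is exactly equivariant.
\item[(2)] We identify the closure of the architectures built from weight sharing, pointwise activations and gates. It is the closure of the equivariant polynomials (Theorem~\ref{thm:free}). Unlike in the group case, this can be too small: it misses the maximum of three numbers under duplication symmetry.
\item[(3)] We show that the unrestricted UAT is false for every computable architecture, and that its validity is undecidable (Theorem~\ref{thm:uncomp}). On a connected simplicial complex it holds for all sheaves if and only if the complex is a path. Uncomputability occurs on every connected graph other than a path, a cycle or the three-leaf star (Theorem~\ref{thm:sheaf}).
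\end{itemize}

{\bf Relation to prior work.}
The closest result is the conditional UAT of~\cite{M25}. It restricts the output, whereas Theorem~\ref{thm:uat} restricts the input, and our counterexamples show that some restriction is necessary. The coalgebraic UAT of~\cite{Mas} also proceeds by symmetrization. PointNet~\cite{Qi} and the any-dimensional theory of~\cite{YLD} treat invariant outputs for particular families of size-changing maps. Obstructions to piecewise linear equivariance for compact groups appear in~\cite{Aiello}.

Several ingredients are classical. Lemma~\ref{lem:round} is Freudenthal--Lov\'asz interpolation~\cite{Fr,Lov}. Lemma~\ref{lem:smooth} combines Ehrenpreis's iterated convolutions~\cite{Hor} with the finite-propagation kernels of~\cite{CGT}. The obstruction in Proposition~\ref{prop:both}(i) is an observation of Beilinson and Drinfeld on the Ran space~\cite{BD}. The uncomputability proof uses Higman's embedding theorem~\cite{LS}, Mihailova's subgroup~\cite{Mih}, inseparable sets as in Miller~\cite{Mil}, and a central involution as in Slofstra~\cite{Slo}. Differential equations with no computable solution go back at least to~\cite{PR}.

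{\bf Organization.}
Section~\ref{sec:net} defines the networks. Section~\ref{sec:uat} states the general positive and negative theorems, and Section~\ref{sec:ex} gives the two classifications. Appendix~\ref{app:cenn} compares our results with the CENN theorem. All remaining proofs are in Appendix~\ref{app:proofs}.

\section{Max--Product Networks}\label{sec:net}

\subsection{Categories, feature functors, and natural maps}

Let $\C$ be a small category. A \emph{feature functor} $X$ assigns a finite-dimensional real vector space $X(a)$ to each object and, functorially, a linear map $X(u):X(a)\to X(b)$ to each arrow $u:a\to b$. Replacing $\C$ by its opposite gives the contravariant convention of~\cite{M25,M26}. A monoid is a category with one object.

\begin{definition}[Natural map]
A \emph{natural}, or \emph{equivariant}, map $F:X\to Y$ is a family of continuous maps $F_a:X(a)\to Y(a)$, not necessarily linear, such that
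\[
Y(u)\circ F_a=F_b\circ X(u)\qquad(u:a\to b).
\]
The space $\Nat(X,Y)$ of natural maps carries the topology of uniform convergence on compact sets at finitely many objects.
\end{definition}

We call $X$ a \emph{retract} of $X'$ if there are linear natural maps $i:X\to X'$ and $r:X'\to X$ with $ri=\id$.

\subsection{Geometric inputs}

\begin{definition}[Site, coisometric, and geometric functors]
A contravariant functor $S$ from $\C$ to finite sets defines the \emph{site functor} $\R^S$, on which $u$ acts by $x\mapsto x\circ S(u)$. A feature functor $Q$ is \emph{coisometric} if its spaces have inner products for which $Q(u)Q(u)^*=\id$ for all $u$. A feature functor is \emph{geometric} if it is a retract of some $\R^S\oplus Q$ with $Q$ coisometric.
\end{definition}

{\bf Intuition.}
Site functors permute, delete and duplicate coordinates. A coisometry is an orthogonal projection followed by an isometric identification of its range with the target. Rotations and coordinate restrictions are examples. Another example is weighted merging with changes of frame, the type of symmetry in the sensor application of~\cite{M26}:
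\[
(Px)_t=\frac1{w_t}\sum_{p(s)=t}w_s\,g_sx_s,\qquad w_t=\sum_{p(s)=t}w_s .
\]
Here $p$ is a surjection, the weights are positive, the $g_s$ are orthogonal, and the inner products are weighted by $w$. Indeed $(P^*y)_s=g_s^{-1}y_{p(s)}$, so $PP^*=\id$.

Zero-padding and nontrivial fiber transports are covered by the next lemma.

\begin{lemma}[Copy bundles]\label{lem:copy}
Let $G\le \mathrm{GL}(V)$ be finite and let $X(a)=V^{I(a)}$ for finite sets $I(a)$. Suppose that each component $x\mapsto(X(u)x)_t$ is zero or has the form $x\mapsto gx_s$ with $g\in G$. Then $X$ is a retract of a site functor.
\end{lemma}

\subsection{Layers and networks}

\begin{definition}[Layers]
We use four kinds of natural maps.
\begin{itemize}
\item An \emph{affine layer} is a natural map with affine components.
\item A \emph{product layer} is the map $Z\oplus Z'\to Z\otimes Z'$, $(z,z')\mapsto z\otimes z'$.
\item An \emph{activation layer} applies one continuous function $\sigma:\R\to\R$ to every coordinate of a site functor.
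\item A \emph{max-pooling layer} $\R^S\to\R^T$ is $z\mapsto(\max_{s\in\mathcal N(t)}z_s)_t$. The windows $\mathcal N(t)\subseteq S(a)$, for $t\in T(a)$, are nonempty and satisfy $\mathcal N(T(u)t)=S(u)(\mathcal N(t))$.
\end{itemize}
Networks are formed by finitely many compositions and concatenations. A \emph{max--product network} uses affine, max-pooling and product layers. A \emph{pooling-free network} uses affine, activation and product layers.
\end{definition}

The condition on windows makes max-pooling natural. Pooling each coordinate with a constant gives ReLU and clipping. Max--product networks are locally Lipschitz. Pooling-free networks include linear pooling, which is affine, and gates $\sigma(s(z))z$ whose scalar $s$ is computed by earlier layers.

\subsection{Output functors from linear equations}

Let $\C$ be finite. A \emph{linear system over $X$} has finitely many unknown continuous functions $f_i:X(b_i)\to\R$ and finitely many equations
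\begin{equation}\label{eq:system}
\sum_i\ \sum_{u:a_j\to b_i}c_{j,i,u}\,f_i(X(u)x)=0\qquad(x\in X(a_j)).
\end{equation}

\begin{lemma}[Systems as equivariance]\label{lem:system}
For every such system there is a feature functor $Y$ for which
\[
F_a(x)=\bigl(f_i(X(v)x)\bigr)_{i,\;v:a\to b_i}
\]
is a bijection from the solutions onto $\Nat(X,Y)$. If the coefficients are rational, rational matrices for $Y$ can be computed from them.
\end{lemma}

\section{Equivariant Universal Approximation}\label{sec:uat}

\subsection{Preparatory lemmas}

We construct approximation operators that already commute with the transports, so equivariance never has to be restored. The first operator handles copying. Fix $r>0$ and an integer $n\ge1$, and put $h=r/n$ and $\Lambda=\{-r,-r+h,\dots,r\}$.

\begin{lemma}[Natural interpolation]\label{lem:round}
For every site functor $\R^S$ there is a network $m:\R^S\to\R^T$ of affine and max-pooling layers with the following properties at each object $a$.
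\begin{itemize}
\item[(i)] The vectors $m(v)$, $v\in\Lambda^{S(a)}$, form a basis of $\R^{T(a)}$.
\item[(ii)] For $x\in[-r,r]^{S(a)}$ we have $m(x)=\int_0^1m(v_\theta(x))\,d\theta$, where $v_\theta(x)_s=h\lfloor x_s/h+\theta\rfloor$.
\end{itemize}
\end{lemma}

The second operator handles projections. It requires no growth condition on the function.

\begin{lemma}[Natural polynomial approximation]\label{lem:smooth}
Let $f_i$ be finitely many continuous functions on Euclidean spaces, and let $r,\varepsilon>0$. There are an integer $N$ and, for every Euclidean space $E$, a linear operator $W_E$ from $C(E)$ to polynomials of degree at most $N$, such that:
\begin{itemize}
\item[(i)] $W_E(f\circ P)=(W_{E'}f)\circ P$ for every coisometry $P:E\to E'$ and every $f\in C(E')$;
\item[(ii)] $|Wf_i-f_i|\le\varepsilon$ on the ball of radius $r$ about $0$, for every $i$.
\end{itemize}
\end{lemma}

\subsection{Full universal approximation}

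\begin{theorem}[UAT without averaging]\label{thm:uat}
Let $\C$ be any small category, $X$ a geometric functor, and $Y$ any feature functor. Then max--product networks are dense in $\Nat(X,Y)$. If $X$ is a retract of a site functor, product layers can be omitted. If $X$ is coisometric, max-pooling layers can be omitted.
\end{theorem}

The category may be infinite. In that case the approximating network is accurate at the prescribed objects and exactly equivariant at all objects, for instance across all input sizes.

\subsection{The role of the nonlinearities}

Let $\Pol(X,Y)$ consist of the natural maps whose components are polynomials of uniformly bounded degree.

\begin{theorem}[Closure of pooling-free networks]\label{thm:free}
For all $X$ and $Y$, the pooling-free networks have the same closure as $\Pol(X,Y)$. If $X$ is a retract of a site functor, this closure is already obtained by networks of the form affine--activation--affine, with any fixed continuous non-polynomial $\sigma$.
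\end{theorem}

A site functor whose maps $S(u)$ are injective is coisometric. Theorems~\ref{thm:uat} and~\ref{thm:free} therefore give the following extension of the permutation-only UAT of~\cite{Rav,M26}.

\begin{corollary}[Restriction symmetries]
If every $S(u)$ is injective, then equivariant networks with one hidden layer and any continuous non-polynomial activation are dense in $\Nat(\R^S,Y)$ for every $Y$.
\end{corollary}

Duplication behaves differently.

\begin{proposition}[Both nonlinearities are needed]\label{prop:both}
(i) Let $\C$ have objects $1,2,3$, with $X(n)=\R^n$ and arrows $x\mapsto x\circ\pi$ for all surjections $\pi$. Let $Y$ be the constant functor $\R$. The maximum of the coordinates is natural, but every pooling-free network approximates it on $[0,1]^3$ with error at least $1/2$.

(ii) There are a finite category, a coisometric $X$ and an output $Y$ for which networks of affine and max-pooling layers are not dense.
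\end{proposition}

An ordinary ReLU network can of course compute the maximum in (i). It cannot even approximate it if its hidden layers must be equivariant.

\subsection{Uncomputable equivariance}

Call a map \emph{computable near $0$} if some algorithm evaluates it, to any requested accuracy, at the rational points of some ball about the origin. Call it \emph{accessible} if it is computable near $0$ or Lipschitz near $0$.

\begin{theorem}[No architecture is universal]\label{thm:uncomp}
Let $\mathsf M=\{1,e,\alpha,\beta,\gamma,0\}$ be the monoid in which $ex=x$ for $x\ne1$ and all other products of non-identity elements are $0$.
\begin{itemize}
\item[(i)] There are representations $X,Y$ of $\mathsf M$ by rational matrices such that $\Nat(X,Y)\neq0$, but no nonzero element of $\Nat(X,Y)$ is accessible.
\item[(ii)] Given rational representations $X,Y$ of $\mathsf M$, each of the following is undecidable: whether $\Nat(X,Y)=0$; whether max--product networks are dense; whether the equivariant maps computable near $0$ are dense.
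\end{itemize}
\end{theorem}

Part (i) makes no assumption about layers. Suppose a model $\Psi(\theta,x)$ is continuous, is computable at rational arguments, and is equivariant for all weights $\theta\in\R^p$. For this $X$ and $Y$ it vanishes at rational $\theta$, and hence at all $\theta$. Likewise, an equivariant network with locally Lipschitz activations and arbitrary real weights is zero.

The proof rests on two lemmas. Fix disjoint recursively enumerable sets $I_0,I_1\subseteq\mathbb N$ that are \emph{recursively inseparable}: no decidable set contains $I_0$ and avoids $I_1$. The machines that halt with output $0$ and those that halt with output $1$ form such a pair.

\begin{lemma}[Equations with inaccessible solutions]\label{lem:group}
There are integer $8\times8$ matrices $L_1=\id,L_2,\dots,L_m$ and integers $\lambda_1=1,\lambda_2,\dots,\lambda_m$ such that
\begin{equation}\label{eq:g}
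g(L_kz)=\lambda_k\,g(z)\qquad(z\in\R^8,\ 1\le k\le m)
\end{equation}
has a nonzero continuous solution, and no such solution is accessible. Moreover, there is a computable sequence of integer matrices $M_n$ such that every solution satisfies $g\circ M_n=g$ for $n\in I_0$ and $g\circ M_n=-g$ for $n\in I_1$.
\end{lemma}

Any number of these equations can be expressed using only three linear maps. Put $Z=\R^8$, $U=Z^m$ and $E=Z^{m+1}$. Let $A,B:E\to U$ delete the last and the first entry, respectively, and let $Lz=(L_1z,\dots,L_mz)$.

\begin{lemma}[Sliding windows]\label{lem:window}
Continuous functions $f_1,\dots,f_m:U\to\R$ satisfy
\begin{equation}\label{eq:window}
f_{k+1}\circ A=f_k\circ B\quad(k<m),\qquad f_k\circ L=\lambda_k\,f_1\circ L\quad(k\le m)
\end{equation}
if and only if $f_k(v_1,\dots,v_m)=g(v_k)$ for a continuous solution $g$ of \eqref{eq:g}.
\end{lemma}

Here $A$ and $B$ are coisometries, and $L$ is an isometry for a suitable inner product on $Z$. Applying Lemma~\ref{lem:system} to the category $E\rightrightarrows U\leftarrow Z$ shows that Theorem~\ref{thm:uat} becomes false if coisometries are replaced by partial isometries.

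\section{Examples: Sheaves and Monoids}\label{sec:ex}

\subsection{Sheaves on graphs and simplicial complexes}

A cellular sheaf on a simplicial complex $\mathcal K$ is a feature functor on its face poset. The maps may point from cells to faces, as in~\cite{M26}, or from faces to cells; the next theorem holds for either convention. Natural maps are the nonlinear sheaf morphisms. The \emph{claw} is the star with three leaves, and a single vertex counts as a path.

\begin{theorem}[Classification of complexes]\label{thm:sheaf}
For a finite connected simplicial complex $\mathcal K$, the following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal K$ is a path.
\item[(b)] Max--product networks are dense in $\Nat(X,Y)$ for all sheaves $X,Y$.
\item[(c)] Locally Lipschitz natural maps are dense in $\Nat(X,Y)$ for all sheaves $X,Y$.
\end{itemize}
If the $1$-skeleton of $\mathcal K$ is not a path, a cycle or the claw, then there are rational sheaves $X,Y$ and a cell $b$ with the following property. Some $F\in\Nat(X,Y)$ has $F_b\ne0$, and for no such $F$ is $F_b$ accessible.
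\end{theorem}

Adjoining the empty face, with zero stalk, transfers the last statement to every finite Boolean lattice with at least four atoms.

\subsection{Commutative monoids}

\begin{theorem}[Classification of commutative monoids]\label{thm:monoid}
For a finite commutative monoid $M$, the following are equivalent.
\begin{itemize}
\item[(a)] The algebra $\CC[M]$ is a product of algebras of the form $\CC[t]/(t^k)$.
\item[(b)] Max--product networks are dense in $\Nat(X,Y)$ for all representations $X,Y$.
\item[(c)] Locally Lipschitz natural maps are dense in $\Nat(X,Y)$ for all representations $X,Y$.
\end{itemize}
\end{theorem}

Thus the UAT holds for every finite monoid with one generator. It fails for the monoid $\{1,a,b,0\}$ in which all products of non-identity elements are $0$.

\section{Conclusion}

Exact equivariance under non-invertible maps is compatible with universality for geometric inputs, whatever the category and the output. The architecture has to change, since max-pooling and products both become necessary. For arbitrary linear transports, including rational sheaves on small trees, exact equivariance can exclude every computable approximation, and no algorithm recognizes when this happens.

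Our networks can be exponentially wide, and we make no claim of efficiency. We leave open the case of unweighted sum pooling of signed features along all maps of finite sets. We also do not know whether computable natural maps are always dense for rational sheaves on cycles and on the claw.

\section*{Impact Statement}

This is a mathematical study of equivariant models. It uses no data, and we foresee no direct societal risk.

\appendix

\section{Relation with the CENN Theorem}\label{app:cenn}

Let $\C$ be finite, and take the base spaces of~\cite{M25} to be points. The arrow bundle of $Y$ is $Y_\downarrow(a)=\bigoplus_{v:a\to b}Y(b)$, with $(Y_\downarrow(w)y)_v=y_{vw}$. It receives the natural embedding $\Delta y=(Y(v)y)_v$. Equivariant compilation is the assumption that $\Delta$ has a linear natural left inverse.

\begin{proposition}[Meaning of compilation]\label{prop:EC}
Equivariant compilation holds if and only if $Y$ is injective in the category of feature functors and linear natural maps. On a poset with two comparable elements it fails for some $Y$.
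\end{proposition}

\begin{proof}
Let $J_b(a)=\R^{\mathrm{Hom}(a,b)}$. Linear natural maps $X\to J_b$ correspond to linear functionals on $X(b)$, so $J_b$ is injective. The functor $Y_\downarrow$ is a finite sum of such functors, so its retracts are injective. Conversely, every embedding of an injective object splits.

In a poset, take a covering arrow $a\to b$. Put $\R$ at $a$ and $b$, with the identity between them, and zero elsewhere. The subfunctor supported at $b$ does not split off, so it is not injective.
\end{proof}

Our counterexamples are consistent with the theorem of~\cite{M25}, and they show that its compilation hypothesis cannot be removed. This remains true although its gates may use arbitrary continuous natural scalars. On the cycle sheaf that realizes \eqref{eq:dil} below, such a scalar satisfies $s(4x)=s(x)$, so it is constant. Each gate then multiplies by a constant. All other CENN layers are Lipschitz, so the failure of condition (c) in Theorem~\ref{thm:sheaf} applies to the whole CENN class.

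\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:net}}

\begin{proof}[Proof of Lemma~\ref{lem:copy}]
Choose a finite spanning set $\mathcal B\subset V^*\setminus\{0\}$ that is closed under $\ell\mapsto\ell g$ for $g\in G$. Let $G$ act on $\R^{\mathcal B}$ by $(g\zeta)_\ell=\zeta_{\ell g}$. Evaluation $V\to\R^{\mathcal B}$ is injective and $G$-equivariant. Since $G$ is finite, it has an equivariant linear left inverse $\rho$.

Let $S(a)\subset X(a)^*$ consist of $0$ and the functionals $(s,\ell):x\mapsto\ell(x_s)$. Precomposition with $X(u)$ maps $S(b)$ into $S(a)$. Hence $S$ is a contravariant functor, and evaluation $i:X\to\R^S$ is natural. Define
\[
r(z)_s=\rho\bigl((z_{(s,\ell)}-z_0)_{\ell\in\mathcal B}\bigr).
\]
Then $ri=\id$. If $(X(u)x)_t=gx_s$, then $S(u)(t,\ell)=(s,\ell g)$, and so $r(z\circ S(u))_t=g\,r(z)_s$. If that component is zero, then $S(u)(t,\ell)=0$, and so $r(z\circ S(u))_t=0$. Thus $r$ is natural.
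\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Let $J(a)$ be the space of real arrays $(y_{i,v})$ indexed by $i$ and $v:a\to b_i$, and set $(J(w)y)_{i,v}=y_{i,vw}$. The stated formula turns any family $(f_i)$ into a natural map $X\to J$. Conversely, given a natural $F:X\to J$, put $f_i=(F_{b_i})_{i,\id}$. Then
\[
F_a(x)_{i,v}=(J(v)F_a(x))_{i,\id}=f_i(X(v)x).
\]
Define
\[
Y(a)=\Bigl\{y\in J(a):\ \sum_{i,u}c_{j,i,u}\,y_{i,uw}=0\text{ for all $j$ and all }w:a\to a_j\Bigr\}.
\]
This is a subfunctor of $J$. The map $F$ takes values in $Y$ exactly when \eqref{eq:system} holds at every point $X(w)x$. Since $w=\id$ is allowed, this is equivalent to \eqref{eq:system}. In the rational case, Gaussian elimination gives bases and matrices for $Y$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:uat}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Put $\Lambda^+=\Lambda\setminus\{-r\}$ and $S'(a)=(S(a)\times\Lambda^+)\sqcup\{*\}$, where $S'(u)$ acts on the first factor and fixes $*$. For $c\in\Lambda^+$ let
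\[
\phi_c(t)=\min\{1,\max\{0,1+(t-c)/h\}\}.
\]
An affine layer followed by clipping computes the vector in $\R^{S'}$ with entry $\phi_c(x_s)$ at $(s,c)$ and entry $1$ at $*$.

Let $T(a)=\Lambda^{S(a)}$. For $u:a\to b$ and $j\in T(b)$, let $(T(u)j)_s$ be the largest $j_t$ with $S(u)t=s$, or $-r$ if there is no such $t$. This defines a contravariant functor. The windows
\[
\mathcal N(j)=\{*\}\cup\{(s,c):c\in\Lambda^+,\ c\le j_s\}
\]
satisfy $\mathcal N(T(u)j)=S'(u)(\mathcal N(j))$. Max-pooling between two sign changes therefore computes
\[
m(x)_j=\min\bigl(\{1\}\cup\{\phi_c(x_s):c\in\Lambda^+,\ c\le j_s\}\bigr).
\]

For a grid point $v$, the entry $m(v)_j$ is $1$ if $j\le v$ coordinatewise and $0$ otherwise. This matrix is unitriangular in any linear extension of the coordinatewise order, which proves (i).

Let $x\in[-r,r]^{S(a)}$. For $\theta\in[0,1)$, the point $v_\theta(x)$ is a grid point, and $v_\theta(x)_s\ge c$ if and only if $\theta\ge(c-x_s)/h$. This set of $\theta$ is a final segment of $[0,1)$ of length $\phi_c(x_s)$. Final segments are nested, so the set where $v_\theta(x)\ge j$ has length $m(x)_j$. This proves (ii).
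\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
\emph{A compatible family of kernels.}
Fix a smooth even probability density $k$ supported in $[-1,1]$. On a Euclidean space $E$ consider
\[
\hat k(|\xi|)=\int k(t)\cos\bigl(t\sqrt{\xi\cdot\xi}\bigr)\,dt .
\]
Since cosine is even, the right side is entire in $\xi$. For complex $\zeta$,
\[
\bigl(\operatorname{Im}\sqrt{\zeta\cdot\zeta}\bigr)^2=\tfrac12\bigl(|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\bigr)\le|\operatorname{Im}\zeta|^2 ,
\]
so the function is bounded by $e^{|\operatorname{Im}\zeta|}$. By the Paley--Wiener--Schwartz theorem~\cite[Theorem 7.3.1]{Hor}, an entire function with this bound is the Fourier transform of a distribution $\kappa^E$ supported in the closed unit ball. On real vectors the transform is real, even and rapidly decreasing. Hence $\kappa^E$ is a real smooth function of integral $1$; it need not be positive. For $E=0$ take the unit mass.

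If $P:E\to E'$ is a coisometry, the push-forward of $\kappa^E$ has Fourier transform $\hat k(|P^*\xi|)=\hat k(|\xi|)$, so it equals $\kappa^{E'}$. Writing $\kappa_t^E=t^{-\dim E}\kappa^E(\cdot/t)$, we obtain
\[
\kappa^E_t*(f\circ P)=(\kappa^{E'}_t*f)\circ P\qquad(f\in C(E')).
\]

\emph{The operator.}
For parameters $\delta,R,N$ independent of $E$, put
\[
g=\kappa_\delta*f,\qquad g_N=(\kappa_{R/N})^{*N}*g .
\]
Let $W_Ef$ be the Taylor polynomial of $g_N$ at $0$ of degree less than $N$. Taking Taylor polynomials commutes with linear substitutions, so (i) holds.

\emph{Convergence.}
Let $f$ be any of the $f_i$, and write $B_t$ for the closed ball of radius $t$. On $B_r$, the difference $|g-f|$ is at most $\|\kappa\|_1$ times the modulus of continuity of $f$ on $B_{r+\delta}$ at scale $\delta$. Fix $\delta$ so that this is at most $\varepsilon/2$ for all $i$. Let $c\ge1$ bound $\int|\nabla\kappa^E|$ on the finitely many spaces involved, and fix $R=2ecr$.

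On $B_r$, the function $g_N$ depends only on $g|_{B_{r+R}}$. To study it there, we may replace $g$ by a smooth compactly supported function that agrees with $g$ on $B_{r+R}$. The Fourier multipliers $\hat k(R|\xi|/N)^N$ have modulus at most $1$. They tend pointwise to $1$, because $\hat k(s)=1+O(s^2)$. Fourier inversion and dominated convergence give $g_N\to g$ uniformly on $B_r$.

For a unit vector $v$, put one derivative on each factor:
\[
\partial_v^Ng_N=(\partial_v\kappa_{R/N})^{*N}*g,\qquad\|\partial_v\kappa_{R/N}\|_1\le cN/R .
\]
Taylor's formula along rays and the bound $N^N\le e^NN!$ give
\[
\sup_{B_r}|g_N-Wf|\le\frac{r^N}{N!}\Bigl(\frac{cN}R\Bigr)^N\sup_{B_{r+R}}|g|\le2^{-N}\sup_{B_{r+R}}|g| .
\]
Thus (ii) holds for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uat}]
Density passes to retracts: approximate the composite of the target with the retraction, then precompose with the embedding. So let $X=\R^S\oplus Q$ and $F\in\Nat(X,Y)$. Fix $\varepsilon,r>0$ and a finite set $\mathcal O$ of objects. We approximate $F_a$ on $[-r,r]^{S(a)}\times B_r$ for $a\in\mathcal O$.

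Choose $h$ so that, on these sets, $\|F_a(x,q)-F_a(x',q)\|\le\varepsilon$ whenever $\|x-x'\|_\infty\le h$. Apply Lemma~\ref{lem:smooth} to the coordinates of the finitely many maps $F_a(v,\cdot)$ with $a\in\mathcal O$ and $v\in\Lambda^{S(a)}$, so that each of these maps is approximated within $\varepsilon$ on $B_r$. Now define
\[
p_{a,v}=W[F_a(v,\cdot)]
\]
for \emph{every} object $a$ and every grid point $v$. Since $W$ is linear, it commutes with linear maps on the values. Naturality of $F$ and Lemma~\ref{lem:smooth}(i) therefore give
\begin{equation}\label{eq:p}
Y(u)\,p_{a,v}(q)=p_{b,\,v\circ S(u)}(Q(u)q)\qquad(u:a\to b).
\end{equation}

Let $\tau(q)=(1,q)^{\otimes N}\in\Sym^N(\R\oplus Q)$. This natural map is computed by product layers and affine layers, the last of which is symmetrization. Its values span $\Sym^N(\R\oplus Q(a))$, and every polynomial of degree at most $N$ in $q$ is a unique linear function of $\tau(q)$. By Lemma~\ref{lem:round}(i), there is a unique linear map
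\[
\ell_a:\R^{T(a)}\otimes\Sym^N(\R\oplus Q(a))\to Y(a),\qquad \ell_a\bigl(m(v)\otimes\tau(q)\bigr)=p_{a,v}(q).
\]
An arrow $u$ sends $m(v)\otimes\tau(q)$ to $m(v\circ S(u))\otimes\tau(Q(u)q)$. So \eqref{eq:p} verifies naturality of $\ell$ on a spanning set, and $\ell$ is an affine layer.

Thus $\Psi(x,q)=\ell(m(x)\otimes\tau(q))$ is a max--product network. By Lemma~\ref{lem:round}(ii),
\[
\Psi_a(x,q)=\int_0^1p_{a,v_\theta(x)}(q)\,d\theta .
\]
Since $\|v_\theta(x)-x\|_\infty\le h$, this is within $2\varepsilon$ of $F_a(x,q)$ on the required sets. If $Q=0$, the factor $\tau$ is constant and can be dropped. If $S$ is empty, the same holds for $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
In a pooling-free network, replace each activation by polynomials that converge to it locally uniformly. Every layer stays natural. The resulting networks lie in $\Pol(X,Y)$, and they converge to the original network by induction on the layers.

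Conversely, a natural polynomial of degree at most $N$ equals $\ell((1,x)^{\otimes N})$ for unique linear maps $\ell_a$ on $\Sym^N(\R\oplus X(a))$. These are natural, as one checks on the spanning vectors $(1,x)^{\otimes N}$. So the polynomial is a pooling-free network.

For the last assertion we may take $X=\R^S$. We adapt the argument of~\cite{Leshno}. Networks with one hidden layer form a vector space, and the homogeneous parts of a natural polynomial are natural. It therefore suffices to approximate a natural $P$ that is homogeneous of degree $k$.

Let $T(a)=\{w\in\mathbb N^{S(a)}:\sum_sw_s\le k\}$, with $T(u)$ summing over the fibers of $S(u)$. Then $x\mapsto(\langle w,x\rangle)_w$ is a linear natural map to $\R^T$. With the exponential applied coordinatewise, expand
\[
P_a(e^x-1)=\sum_{w\in T(a)}c_{a,w}\,e^{\langle w,x\rangle}.
\]
The left side is natural. The vectors $(e^{\langle w,x\rangle})_w$ depend naturally on $x$, and they span $\R^{T(a)}$ because distinct exponentials are linearly independent. Hence $z\mapsto\sum_wc_{a,w}z_w$ is natural.

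Comparing Taylor series shows that $\sum_wc_{a,w}\langle w,x\rangle^i$ is $0$ for $i<k$ and is $k!P_a(x)$ for $i=k$. So for smooth $\psi$ and $b\in\R$,
\[
t^{-k}\sum_wc_{a,w}\,\psi\bigl(b+t\langle w,x\rangle\bigr)\longrightarrow\psi^{(k)}(b)\,P_a(x)\qquad(t\to0),
\]
locally uniformly. Choose a compactly supported mollifier whose convolution $\psi$ with $\sigma$ has $\psi^{(k)}(b)\neq0$ for some $b$. One exists, since otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$. Finally, Riemann sums approximate $\psi$ locally uniformly by linear combinations of translates of $\sigma$. For fixed $t$, the left side is therefore a limit of networks with one hidden $\sigma$-layer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:both}]
(i) Let $P$ be a natural polynomial. Since $P_3$ is symmetric, its three partial derivatives at $(t,t,t)$ have a common value $\mu$. Naturality also gives
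\[
P_3(x,x,y)=P_2(x,y)=P_3(x,y,y).
\]
Differentiating in $x$ at $x=y=t$ gives $2\mu=\mu$. So $\mu=0$, and $P_3(t,t,t)$ is constant. By Theorem~\ref{thm:free}, every pooling-free network takes equal values at $(0,0,0)$ and $(1,1,1)$. The maximum differs by $1$ at these points.

(ii) Take two objects with spaces $\R^2$ and $\R$, and four arrows acting by the coisometries $x$, $y$ and $(x\pm y)/\sqrt2$. Apply Lemma~\ref{lem:system} to
\[
f\Bigl(\frac{x+y}{\sqrt2}\Bigr)+f\Bigl(\frac{x-y}{\sqrt2}\Bigr)=f(x)+f(y).
\]
The function $t^2$ is a solution. Setting $y=0$ shows that $g=f-f(0)$ satisfies $g(\sqrt2t)=2g(t)$ for every solution $f$. If $f$ has finitely many affine pieces, this forces both slopes at $0$ to vanish. Then $g$ vanishes near $0$, and hence everywhere. So networks of affine and max-pooling layers give only constant solutions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
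\emph{A finitely presented group.}
Let
\[
\Gamma_0=\langle s,x_0,x_1,\dots\mid s^2=1,\ x_n=1\ (n\in I_0),\ x_n=s\ (n\in I_1)\rangle .
\]
Since $I_0$ and $I_1$ are disjoint, $s$ has order two. We use the following standard theorem. A group with a recursively enumerable presentation on countably many generators embeds in a finitely presented group, with the images of the generators given by a computable sequence of words. This is the Higman--Neumann--Neumann two-generator embedding followed by Higman's embedding theorem~\cite[Sections IV.3 and IV.7]{LS}. Let $\Gamma_1\supseteq\Gamma_0$ be such a group, and set
\[
\Gamma=\bigl\langle\,\Gamma_1\times\langle J\mid J^2\rangle,\ t\ \bigm|\ tst^{-1}=sJ,\ tJt^{-1}=J\,\bigr\rangle .
\]
This is an HNN extension along an automorphism of the four-group $\langle s,J\rangle$, so the base group embeds in it. Thus $\Gamma$ is finitely presented, and $J$ is central of order two. The computable words $w_n=tx_nt^{-1}x_n^{-1}$ represent $1$ for $n\in I_0$ and $J$ for $n\in I_1$.

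\emph{The equations.}
Let $\Phi$ be the free group on the generators of $\Gamma$, with quotient map $p:\Phi\to\Gamma$. Realize $\Phi$ as a subgroup of $\mathrm{SL}_2(\mathbb Z)$. Put
\[
H=\{(a,b)\in\Phi\times\Phi:\ p(ab^{-1})\in\{1,J\}\},
\]
and let $\chi(a,b)$ be $1$ in the first case and $-1$ in the second. Because $J$ is central, $H$ is a group and $\chi$ is a homomorphism. Writing $(a,b)=(ab^{-1},1)(b,b)$ shows that $H$ is generated by finitely many elements: $(y,y)$ for each generator $y$, $(\varrho,1)$ for each relator $\varrho$, and $(J,1)$.

Identify $\R^8$ with pairs $z=(x,y)$ of real $2\times2$ matrices, on which $\Phi\times\Phi$ acts by left multiplication. Besides the trivial equation for $k=1$, let \eqref{eq:g} consist of
\[
g(4z)=2g(z),\qquad g(hz)=\chi(h)g(z)\quad\text{for these generators }h .
\]
The second equation then holds for all $h\in H$. Let $M_n$ be the action of $(w_n,1)$. The last assertion of the lemma follows.

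\emph{A nonzero solution.}
Choose a compact neighborhood $O$ of $z_0=(\id,\id)$ that consists of invertible pairs. Take it so small that $z'z^{-1}$, for $z,z'\in O$, has integer entries only if it is the identity. The sets $hO$, $h\in H$, are then disjoint. They are locally finite in $\R^8$, because $z\in hO$ implies $\|h\|\le C\|z\|$ and $h$ has integer entries. Let $0\le\eta\le1$ be continuous and supported in $O$, with $\eta(z_0)=1$. Then
\[
g_0(z)=\sum_{h\in H}\chi(h)\,\eta(h^{-1}z)
\]
is continuous, with $|g_0|\le1$, $g_0(z_0)=1$ and $g_0(hz)=\chi(h)g_0(z)$. Put
\[
g(z)=(\det x)^{1/4}\,g_0\bigl(z/\sqrt{\det x}\bigr)\quad\text{if }\det x>0,
\]
and $g(z)=0$ otherwise. This function is continuous because $g_0$ is bounded. It satisfies $g(z_0)=1$ and $g(4z)=2g(z)$. It satisfies the remaining equations because $H$ preserves $\det x$.

\emph{Inaccessibility.}
Let $g$ be any continuous solution. Then $g(0)=0$ and $g(z)=2^ng(4^{-n}z)$ for all $n$. If $g$ is Lipschitz near $0$, this gives $|g(z)|\le C2^{-n}\|z\|$ for large $n$, so $g=0$.

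If $g$ is computable near $0$, the same identity computes it at every rational point. Suppose $g\ne0$. Fix a rational $z$ with $g(z)\neq0$ and a rational $\delta$ with $0<\delta<|g(z)|$. Given $n$, compute a rational number within $\delta$ of $g(M_nz)$, and accept if it has the sign of $g(z)$. This algorithm always halts, accepts $I_0$, and rejects $I_1$. That contradicts inseparability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Take a sequence $(v_i)_{i\in\mathbb Z}$ in $Z$. The first group of equations says exactly that, for every such sequence,
\[
f_k(v_{1-k},\dots,v_{m-k})
\]
does not depend on $k$. For $k=1$ this value involves only entries with $i\ge0$. For $k=m$ it involves only entries with $i\le0$. So it is a function $g(v_0)$, and $v_0$ is the $k$-th argument of $f_k$. Conversely, functions of this form satisfy the first group. Since $L_1=\id$, the second group then reads $g(L_kz)=\lambda_kg(z)$.
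\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uncomp}]
(i) Let $X=U\oplus E\oplus Z$. Let $e,\alpha,\beta,\gamma$ send $(v,p,z)$ to
\[
(v,0,0),\qquad(Ap,0,0),\qquad(Bp,0,0),\qquad(Lz,0,0),
\]
respectively. These maps obey the multiplication table of $\mathsf M$. Consider the linear system
\[
f_k(x)=f_k(ex),\qquad f_{k+1}(\alpha x)=f_k(\beta x),\qquad f_k(\gamma x)=\lambda_kf_1(\gamma x).
\]
The first equation makes each $f_k$ a function on $U$, and the others become \eqref{eq:window}. By Lemmas~\ref{lem:system} and~\ref{lem:window}, there is a rational $Y$ for which $\Nat(X,Y)$ is linearly isomorphic to the space of continuous solutions of \eqref{eq:g}. The solution $g$ is recovered from $F$ by composing with rational linear maps, so $g$ is accessible whenever $F$ is. Lemma~\ref{lem:group} now gives (i).

(ii) Add the equation $g\circ M_n=g$ to \eqref{eq:g} and repeat the construction. This yields rational representations $X_n,Y_n$ that are computable from $n$. If $n\in I_1$, every solution satisfies $g=-g$. Then $\Nat(X_n,Y_n)=0$, and all three properties hold. If $n\in I_0$, the new equation is redundant. Then $\Nat(X_n,Y_n)$ is nonzero and has no nonzero accessible element, so all three properties fail. A decision procedure for any of them would separate $I_0$ from $I_1$.
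\end{proof}

\subsection{Proofs for Section~\ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:sheaf}]
The face poset of a path is a zigzag. By Gabriel's theorem~\cite{Gab}, each representation of a zigzag is a direct sum of interval representations, which have $\R$ and identity maps on an interval and zero elsewhere. Lemma~\ref{lem:copy} and Theorem~\ref{thm:uat} give (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate.

For the rest, consider equations for a continuous $f:U\to\R^m$ of the form
\begin{equation}\label{eq:template}
D_1\,f\circ A=D_2\,f\circ B,\qquad D_3\,f\circ L=0,
\end{equation}
where $A,B:E\to U$ and $L:Z\to U$ are linear and the $D_i$ are matrices. System \eqref{eq:window} has this form. The equation
\begin{equation}\label{eq:dil}
f(4x)=2f(x)\qquad(x\in\R)
\end{equation}
has the form of the first equation alone. It is solved by $\sqrt{|x|}$. As in Lemma~\ref{lem:group}, it has no nonzero solution that is Lipschitz near $0$.

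We realize the first equation of \eqref{eq:template} as a linear system on a cycle and on a claw. We then realize the second on one additional pendant edge. Vector-valued unknowns stand for their coordinates.

\emph{Maps from edges to vertices: the cycle.}
Put $U$ and a copy of the unknown $f$ at each vertex. On all edges but one, put $U$ with identity maps, and equate the copies at the two ends. On the last edge put $E$ with maps $A$ and $B$, and impose the first equation. A pendant edge receives stalk $Z$, the map $L$ to the cycle, and the second equation. Its free end has stalk $0$.

\emph{Maps from edges to vertices: the claw.}
At the center put $E\oplus U\oplus U$, with coordinates $(p,q,r)$. At leaf $i$ put $U$ and an unknown $f^i$. The edge stalks are the subspaces
\[
X_1=\{q=0\},\qquad X_2=\{r=0\},\qquad X_3=\{p=0\}.
\]
They map to the center by inclusion, and to their leaves by $Ap+r$, $Bp+q$ and $q+r$, respectively.

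Continuous functions $\phi$ on $X_i$ and $\psi$ on $X_j$ agree on $X_i\cap X_j$ if and only if they have a common continuous extension to the center. Indeed, if $\pi_i,\pi_j$ are the coordinate projections, then $\phi\pi_i+\psi\pi_j-\phi\pi_i\pi_j$ is such an extension. So an auxiliary unknown at the center imposes any desired equation on an intersection. On the three intersections we impose
\[
f^1(r)=f^3(r),\qquad f^2(q)=f^3(q),\qquad D_1f^1(Ap)=D_2f^2(Bp).
\]
A pendant edge at a leaf is treated as for the cycle. For a pendant edge at the center, add a summand $Z$ to the center and to $X_1$, and map $X_1$ to its leaf by $Ap+r+Lz$. Give the new edge the stalk $X_4=Z$, included in the center, and give its free end stalk $0$. Impose $D_3f^1(Lz)=0$ on $X_1\cap X_4$.

\emph{Maps from vertices to edges: the cycle.}
Exchange the roles of vertices and edges in the first construction. Arrange that the pendant edge, if present, is attached at a vertex with stalk $U$. Give this edge stalk $U$, the identity map from that vertex, and another copy of $f$, equated there with the others. At its free end put $Z$, the map $L$, and the second equation.

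\emph{Maps from vertices to edges: the claw.}
Put $U^3$ at the center. Label the edges $12$, $13$, $23$, and give them stalk $U^2$ with the corresponding coordinate projections. For each $i$, place an unknown on each of the two edges whose label contains $i$, and equate the two at the center. This says that both equal a function $f^i(u_i)$ of the $i$-th coordinate alone.

At leaves $13$ and $23$ put $U$ with the diagonal map, and impose $f^1=f^3$ and $f^2=f^3$. At leaf $12$ put $E$ with the map $(A,B)$, and impose the first equation. A pendant edge has stalk $U$. It is attached to the center by the first projection, or to leaf $13$ by the identity. Its unknown is equated with $f^1$, and its free end is treated as for the cycle.

\emph{Conclusion.}
In each construction, $f$ extends to a solution of the system exactly when it solves the required equations. If the graph is a subgraph of $\mathcal K$, extend the sheaf $X$ by zero stalks. The result is a functor, because a composite of two non-identity arrows starts or ends at a cell of dimension at least two. Apply Lemma~\ref{lem:system} over $\mathcal K$. Let $b$ be a vertex carrying a copy of $f$ in the first convention, and an edge carrying one in the second. Then $F_b$ consists of copies of $f$ composed with coordinate projections. So $F_b=0$ if and only if $f=0$. Also, $f$ is Lipschitz or computable near $0$ whenever $F_b$ is.

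If $\mathcal K$ is not a path, its $1$-skeleton contains a cycle or a claw. Using \eqref{eq:dil}, we see that (c) fails. If the $1$-skeleton is not a path, a cycle or the claw, it contains a claw and a further edge meeting that claw. These four edges form a claw with a pendant edge at the center or at a leaf, or a triangle with a pendant edge. Using \eqref{eq:window}, together with Lemmas~\ref{lem:group} and~\ref{lem:window}, gives the final assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monoid}]
The algebra $\CC[M]$ is a product of local algebras. Let $\mathcal A$ be one of them, with maximal ideal $\mathfrak m$. Each element of $M$ has an idempotent power, whose image in $\mathcal A$ is $0$ or $1$. So the element maps either to a nilpotent or to an element of finite order. In the second case its image acts diagonalizably with a single eigenvalue, so it is a scalar root of unity. It follows that the nilpotent images span $\mathfrak m$. Condition (a) says that $\dim\mathfrak m/\mathfrak m^2\le1$ for every factor.

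(c)$\Rightarrow$(a). If (a) fails, choose $a,b\in M$ whose images in some $\mathfrak m$ are independent modulo $\mathfrak m^2$. Then $\mathcal A$ maps onto $\CC[a,b]/(a,b)^2$. Hence $M$ acts on $X=\CC^2$, viewed as a real space, with $a(x,y)=(0,4x)$ and $b(x,y)=(0,x)$. The equation $f\circ a=2f\circ b$ is solved by $\sqrt{|y|}$, while its locally Lipschitz solutions vanish on $0\times\CC$. By Lemma~\ref{lem:system}, (c) fails.

(a)$\Rightarrow$(b). Let $N\subset\mathcal A$ be the image of $M$ together with $0$, and let $G$ be the group of nonzero scalars in $N$. Let $\mathcal A'$ be the quotient of $\CC[N]$ by the relations $[0]=0$ and $[\zeta n]=\zeta[n]$ for $\zeta\in G$. Since $G$ acts freely on $N\setminus\{0\}$, the dimension of $\mathcal A'$ is the number of orbits.

The algebra $\mathcal A'$ is spanned by scalars and nilpotents, so it is local. There are surjections $\CC[M]\to\mathcal A'\to\mathcal A$ whose composite is the projection. The first surjection factors through a single local factor of $\CC[M]$, and this factor must be $\mathcal A$. Thus $\mathcal A'\cong\mathcal A$, and there are exactly $k=\dim\mathcal A$ orbits.

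By (a), some $t\in N$ generates $\mathfrak m$. The elements $1,t,\dots,t^{k-1}$ are linearly independent, so they represent all the orbits. Every element of $M$ therefore maps to $0$ or to some $\zeta t^j$.

Every complex representation of $M$ is a direct sum of modules $\CC[t]/(t^i)$ over the various factors. In their monomial bases, each output coordinate of each element of $M$ is zero or a root of unity times an input coordinate. Lemma~\ref{lem:copy} applies with $V=\CC$ and the finite group generated by these roots of unity. A real representation is a retract of its complexification, so it is geometric. Theorem~\ref{thm:uat} gives (b), and (b)$\Rightarrow$(c) is immediate.
\end{proof}

\end{document}
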